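# How Many Regimes Does the MAP/M/s+G Call Center Model Need? Fourth-Order Discretization of Patience and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluid queue methods solve the MAP/M/s+G queue exactly when the patience time takes $K$ values, at a cost linear in $K$. We ask how well such a distribution can stand in for a general one. For a fixed queue and an arbitrary patience distribution, a Gauss quadrature rule gives error $O(K^{-4})$ in the usual stationary metrics, also when service times are phase-type. With exponential service and zero initial virtual waiting time, the same order holds for the first passage probabilities of the virtual and actual waiting times. The order four cannot be improved in general. For Poisson arrivals and any patience distribution with a nonzero absolutely continuous part, we exhibit a stationary metric for which no choice of the $K$ atoms does better. Finally, if one $K$-point distribution has to serve for all arrival processes, staffing levels and service rates at once, the minimax error in the abandonment probability is exactly $1/(2K)$.

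## 1. Introduction

Callers who wait too long hang up, and the data analyzed by Brown et al. [1] show that their patience is not exponentially distributed. For Poisson arrivals and exponential service, Baccelli and Hébuterne [2] give the stationary solution for general patience in closed form. For a Markovian Arrival Process (MAP), Choi, Kim, and Zhu [3] solve the case of constant patience.

General patience with MAP arrivals is handled by discretization. Van Houdt [4] treats a single-server queue through a Multi-Regime Markov Fluid Queue (MRMFQ). Gursoy, Mehr, and Akar [5] develop this approach for the MAP/M/s+G queue and obtain both stationary metrics and first passage time distributions. He and Wu [6] give a related algorithm for phase-type service. A patience distribution with $K$ atoms produces at most $K+1$ regimes, and the solver of Kankaya and Akar [7] can be run in time linear in $K$; see Yazici and Akar [8].

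The accuracy obtainable for a given cost therefore depends on how the atoms are chosen. The rule in [5] uses equally spaced quantiles and midpoint values, and its convergence is examined numerically. To our knowledge, the best possible order has not been studied. The closest error analysis we know is that of Albrecher and Peralta [9] for multi-regime approximations of hybrid diffusions. Their rates are governed by the uniform error in the coefficients. For a continuous patience distribution that error is at least $1/(2K)$, so estimates of this kind stop at first order.

In this paper, we determine the best order in two settings.

* **A fixed queue.** For every patience distribution, an explicit $K$-point distribution gives error $O(K^{-4})$ in stationary metrics (Theorem 1) and in first passage probabilities from zero virtual waiting time (Theorem 2). No smoothness is assumed, and existing solvers apply unchanged. For Poisson arrivals and patience with a nonzero absolutely continuous part, some stationary metric admits no higher order, even with atoms tuned to the queue (Theorem 3).
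* **All queues at once.** The minimax error in the abandonment probability is exactly $1/(2K)$. Order one is optimal even for exponential patience (Theorem 4).

Several tools are borrowed. Miller and Rice [10] proposed Gauss quadrature for discretizing probability distributions. Comparing Markov processes through the Poisson equation is standard; see Glynn and Meyn [11]. The cancellation that we use is familiar from switching functions in optimal control. For linear differential equations with smooth coefficients, Blanes and Moan [12] construct fourth-order products of exponentials, and Hofstätter and Koch [13] prove that a positivity condition rules out higher orders for commutator-free schemes. Theorem 3 is a relative of that barrier, but it covers arbitrary choices of atoms and comes from an entropy identity. The coupling in Theorem 4 follows the monotonicity arguments of Bhattacharya and Ephremides [14].

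Section 2 describes the discretization. Sections 3 and 4 bound its error for stationary solutions and first passage times. Section 5 contains the lower bounds, Section 6 gives numerical examples, and Section 7 concludes.

## 2. Discrete Patience Distributions

Let the patience time $A$ have an arbitrary cdf $G$ on $[0,\infty)$, and put
$$g(x)=1-G(x),\qquad H(x)=\int_0^x g(y)\,dy=\mathbb E\min(A,x).$$
A distribution is called $K$-point if it is supported on at most $K$ points. A tilde marks quantities computed with a second patience distribution $\tilde G$. We write $\delta=\tilde g-g$ and let $\Delta_1,\Delta_2,\Delta_3$ be the successive integrals of $\delta$ from $0$. Thus $\Delta_1=\tilde H-H$.

Fix a finite set $\mathcal T\subset(0,\infty)$ of thresholds, such as service level targets, and an integer $n\ge2$. Put $\xi_i=i/(n-i)$ for $0\le i<n$. The distribution $G_n$ is constructed as follows.

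1. Cut $(0,1)$ at the points $i/n$ and $G(\xi_i)$ for $1\le i<n$, and at $G(t)$ for $t\in\mathcal T$.
2. Map Lebesgue measure on the $j$th piece through the quantile function of $G$. Call the image $\nu_j$ a *slice*, and let $l_j$ and $r_j$ be the infimum and supremum of its support.
3. Replace each bounded slice by its two-point Gauss rule $\tilde\nu_j$. This is a positive measure on at most two points of $[l_j,r_j]$ with the same moments of orders $0,1,2,3$ as $\nu_j$. If the last slice is unbounded, move its mass to its left endpoint.

The sum $G_n$ of the measures $\tilde\nu_j$ has
$$K\le 4n+2|\mathcal T|$$
atoms. It depends only on $G$, $n$ and $\mathcal T$. Until the end of Section 4 we take $\tilde G=G_n$.

The intervals $(l_j,r_j)$ are disjoint and contain no threshold, and $G_n(t)\ge G(t)$ for $t\in\mathcal T$. We have $|\delta|\le1/n$, with $\delta=0$ almost everywhere outside these intervals. Moreover,
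$$\Delta_i(x)=\frac1{i!}\sum_j\int (x-y)_+^i\,(\nu_j-\tilde\nu_j)(dy),\qquad i=1,2,3.$$
Because the moments match, the $j$th term vanishes outside $(l_j,r_j)$.

Each slice lies in $[0,n-1]$ or in $[n-1,\infty)$. In the first case $r_j-l_j\le 2(1+l_j)^2/n$, since $\xi_{i+1}-\xi_i\le2(1+\xi_i)^2/n$. Each slice has mass at most $1/n$, so
$$|\Delta_i(x)|\le 2(1+x)^{2i}\,n^{-i-1},\qquad 0\le x\le n-1,\quad i=1,2,3.\tag{1}$$

We use $\Gamma$ for constants that may change from line to line. They may depend on the queue, the metric and $\mathcal T$, but not on $n$ or $G$.

For a function $F$ on $(0,\infty)$, let $\|F\|_\beta$ be the supremum norm plus the total variation of $e^{\beta x}F(x)$, summed over the entries if $F$ is a vector. Then
$$\|F_1F_2\|_{\beta+\beta'}\le\|F_1\|_\beta\|F_2\|_{\beta'},\qquad \|g\|_0\le2.$$
We call $F$ *$\beta$-regular* if it is locally absolutely continuous off $\mathcal T$ and a version of its derivative satisfies $\|F\|_\beta+\|F'\|_\beta\le\Gamma$. The product of a $\beta$-regular and a $\beta'$-regular function is $(\beta+\beta')$-regular.

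**Lemma 1.** *Fix $\gamma>0$. Let $\psi$ be locally absolutely continuous off $\mathcal T$, with $|\psi(x)|\le\Gamma e^{-\gamma x}$. Suppose that*
$$\psi'=\psi_1+\delta\,\psi_2$$
*almost everywhere, where $\psi_1$ and $\psi_2$ are $\gamma$-regular. Then $\left|\int_0^\infty\delta\psi\,dx\right|\le\Gamma n^{-4}$.*

*Proof.* The integral over $[n-1,\infty)$ is at most $\Gamma e^{-\gamma n}$ in absolute value. For a slice in $[0,n-1]$, all three functions $\Delta_i$ vanish at both endpoints. Since $\Delta_1\delta=(\Delta_1^2/2)'$, integration by parts gives
$$\int_{l_j}^{r_j}\delta\psi\,dx=-\int_{(l_j,r_j)}\Delta_3\,d\psi_1'+\frac12\int_{l_j}^{r_j}\Delta_1^2\,\psi_2'\,dx.$$
By (1), both $|\Delta_3|$ and $\Delta_1^2$ are at most $4(1+x)^6n^{-4}$. Regularity bounds the integral of $(1+x)^6$ against $|d\psi_1'|+|\psi_2'|\,dx$. Summing over the slices completes the proof. ∎

## 3. The MAP/M/s+G Queue and the Error in Its Stationary Solution

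Calls arrive according to a MAP with $m$ phases, matrices $(C,D)$, irreducible generator $Q=C+D$ and rate $\lambda>0$. They are served in order of arrival by $s$ exponential servers of rate $\mu$. Put $c=s\mu$ and $d=\max_j(D\mathbf 1)_j$, where $\mathbf 1$ is the column vector of ones.

A call that finds virtual waiting time $V=0$ is served at once. A call that finds $V=x>0$ is successful with probability $g(x)$, and it then raises $V$ by an exponential amount of rate $c$. The same jump occurs when a call takes the last free server.

As in [5], we obtain a Markov process by recording $V$, the MAP phase and, when $V=0$, the number $i\le s-1$ of busy servers. We write functions of the state as column vectors indexed by the phase. For $x>0$ the generator is
$$\mathcal Lu=-u'+Qu+gD(\bar u-u),\qquad \bar u(x)=\int_0^\infty ce^{-cy}u(x+y)\,dy,\tag{2}$$
with $u(0+)=u_{s-1}$. The transitions from the states with $V=0$ do not involve $G$.

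Let the stationary distribution $\pi$ have masses $\pi_0,\dots,\pi_{s-1}$ at $V=0$ and density $f(x)$ for $x>0$, all row vectors. The rate of jumps across level $x$ is
$$q(x)=e^{-cx}\pi_{s-1}D+\int_0^xe^{-c(x-y)}g(y)f(y)D\,dy.$$
The balance and level crossing equations are
$$f'=gfD-fQ-cq,\qquad q'=gfD-cq,\qquad f\mathbf 1=q\mathbf 1.\tag{3}$$
These are the fluid queue equations of [5].

The symbols $\Pr$ and $\mathbb E$ refer to a typical arriving call in steady state. Let $\mathcal S$ and $\mathcal A$ denote success and abandonment, and let $W=\min(V,A)$ be the time spent in the queue. We consider the metrics
$$\Theta(G)=\kappa_0\Pr\{V=0\}+\kappa_1\mathbb EW+\mathbb E[\varphi(W);\,\mathcal S,\,V>0].\tag{4}$$
Such a metric is *admissible* if $\varphi$ and $\varphi'$ are locally absolutely continuous off $\mathcal T$, and $\|\varphi^{(i)}\|_{-\beta}<\infty$ for $i=0,1,2$ and all $\beta>0$.

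Polynomials qualify, as do the indicators of $(0,t]$ for $t\in\mathcal T$. Every stationary metric tabulated in [5] is thus a rational function of admissible metrics, for a suitable $\mathcal T$. The mean queue length $\lambda\mathbb EW$ is also admissible.

**Theorem 1.** *Fix $(C,D)$, $s$, $\mu$, an admissible metric $\Theta$ and a point $x_0\in\mathcal T$. There is a constant $\Gamma$ such that*
$$|\Theta(G_n)-\Theta(G)|\le\Gamma n^{-4}$$
*for all $n\ge2$ and all $G$ satisfying $g(x_0)\le c/(4d)$.*

Every $G$ satisfies the last condition for some $x_0$, which may be added to $\mathcal T$. The condition passes from $G$ to $G_n$. We first establish bounds that hold uniformly under it. Put $\gamma=c/8$.

**Lemma 2.** *If $g(x_0)\le c/(4d)$, the process is positive recurrent and*
$$|f(x)|+|q(x)|\le\Gamma e^{-4\gamma x}.$$
*For any reward $R$ with $|R|\le\Gamma e^{\gamma V}$, the Poisson equation $\mathcal Lu=\pi R-R$ has a solution with $|u|\le\Gamma e^{\gamma V}$.*

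*Proof.* For $\beta\in\{\gamma,4\gamma\}$ and $x\ge x_0$ we have $g(x)d/(c-\beta)\le1/2$. Hence
$$\mathcal Le^{\beta V}\le-\tfrac\beta2e^{\beta V}+\Gamma\,1_{\{V\le x_0\}}.$$

Let $\sigma$ be the hitting time of the empty state with phase 1. From any state with $V\le x_0$, consider the following event. The phase reaches 1 along a fixed path of at most $m-1$ transitions within one time unit, and each resulting jump of $V$ is at most 1. The MAP then makes no transition until time $x_0+m+1$, by which time all servers finish.

This event has probability bounded below independently of $G$. The expected time spent in $\{V\le x_0\}$ before $\sigma$ is therefore at most $\Gamma$. From any state at level $x$, Dynkin's formula now gives
$$\mathbb E_x\int_0^\sigma e^{\beta V(t)}\,dt\le\Gamma e^{\beta x}.$$
Positive recurrence follows, and the regenerative cycle formula gives $\pi(e^{4\gamma V})\le\Gamma$. Consequently,
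$$f(x)\mathbf 1=q(x)\mathbf 1\le d\,e^{-4\gamma x}\,\pi(e^{4\gamma V})\le\Gamma e^{-4\gamma x}.$$
Finally, $u=\mathbb E_{\cdot}\int_0^\sigma(R-\pi R)\,dt$ is the usual regenerative solution of the Poisson equation. The case $\beta=\gamma$ bounds it. ∎

*Proof of Theorem 1.* Take $R=\kappa_0D\mathbf 1$ at $V=0$ and $R(x)=(\kappa_1H+g\varphi)D\mathbf 1$ for $x>0$, so that $\pi R=\lambda\Theta(G)$. Let $u$ be given by Lemma 2 and put
$$w=\varphi\mathbf 1+\bar u-u.$$
For $x>0$, the Poisson equation and (2) give
$$u'=Qu+gDw+\kappa_1HD\mathbf 1-\lambda\Theta(G)\mathbf 1,\qquad \bar u'=c(\bar u-u).\tag{5}$$

The bounds of Lemma 2 justify the stationarity identity $\tilde\pi\tilde{\mathcal L}u=0$. Therefore
$$\lambda\big(\Theta(\tilde G)-\Theta(G)\big)=\tilde\pi(\tilde R-R)+\tilde\pi(\tilde{\mathcal L}-\mathcal L)u=\int_0^\infty\delta\psi\,dx,$$
where
$$\psi(x)=\tilde f(x)Dw(x)+\kappa_1\int_x^\infty\tilde f(y)D\mathbf 1\,dy.$$

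By (5), $w'=z-gDw$, with
$$z=\varphi'\mathbf 1+\bar u'-Qu-\kappa_1HD\mathbf 1+\lambda\Theta(G)\mathbf 1.$$
When we differentiate $\psi$ using (3), the possibly discontinuous functions $g$ and $\tilde g$ appear only through their difference:
$$\psi'=\underbrace{\tilde fD(z-\kappa_1\mathbf 1)-(\tilde fQ+c\tilde q)Dw}_{\psi_1}+\delta\,\underbrace{\tilde fD^2w}_{\psi_2}.\tag{6}$$

It remains to check regularity. By (3) and Lemma 2, $\tilde f$, $\tilde q$ and their derivatives are bounded by $\Gamma e^{-4\gamma x}$. Hence $\|\tilde f\|_{3\gamma}+\|\tilde q\|_{3\gamma}\le\Gamma$. Using (3) again, with $\|\tilde g\|_0\le2$, shows that both functions are $3\gamma$-regular.

The functions $H$, $\varphi$ and $\varphi'$ are $(-2\gamma)$-regular. The same two steps applied to (5) show that $u$ and $\bar u$ are $(-2\gamma)$-regular, and hence so are $\bar u'$, $w$ and $z$. Thus $\psi_1$ and $\psi_2$ are $\gamma$-regular, and Lemma 1 applies. ∎

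**Corollary 1.** *For a fixed MAP/PH/s+G queue, Theorem 1 holds with $c/(4d)$ replaced by a sufficiently small positive constant depending on the queue.*

*Proof.* For $V>0$, add to the phase the service phases that the other $s-1$ busy servers will occupy at time $t+V(t)$. For $V=0$, record the current service phases. The matrices $Q$ and $D$ act on the MAP coordinate.

A successful call draws its initial service phase according to a stochastic matrix $P$. The jump of $V$ is then the time to the first completion among $s$ servers. Let $B$ and $B^0$ be the subgenerator and exit matrix of this phase-type time. The generator keeps the form (2), with $\bar u=Pv$ and $v(x)=\int_0^\infty e^{By}B^0u(x+y)\,dy$. The other equations become
$$v'=-Bv-B^0u,\qquad f'=gfD-fQ-qB^0,\qquad q'=gfDP+qB.$$

Choose $\gamma>0$ so that the jumps have a finite exponential moment of order $4\gamma$. The drift inequality of Lemma 2 holds once $g(x_0)$ is small enough, and Chernoff's inequality bounds the crossing rate. The rest of the proof is unchanged, with $\tilde qB^0$ in place of $c\tilde q$ in (6). ∎

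## 4. The Error in First Passage Time Distributions

We return to exponential service. Start with $V(0)=0$ and any distribution $\alpha_0$ for the phase and the number of busy servers. Fix $b\in\mathcal T$.

Following [5], let $F_v(\tau)$ be the probability that $V$ reaches or exceeds $b$ by time $\tau$. Let $F_a(\tau)$ be the probability that some successful call arriving by time $\tau$ waits at least $b$. The horizon is deterministic, so the following bound does not involve the Erlang or matrix exponential approximation used in [5] to compute these quantities.

**Theorem 2.** *For $V(0)=0$, every patience distribution $G$ and every $n\ge2$, replacing $G$ by $G_n$ gives*
$$|\tilde F_v(\tau)-F_v(\tau)|+|\tilde F_a(\tau)-F_a(\tau)|\le\Gamma n^{-4},$$
*where $\Gamma$ depends only on $(C,D)$, $s$, $\mu$, $b$ and $\tau$.*

*Proof.* Kill the process at the passage time in question. For $F_v$, only levels $x<b$ occur, and all functions of $x$ below are restricted to that range.

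Let $\tilde f(x,t)$ be the density of the killed process under $\tilde G$, and put
$$\tilde q(x,t)=e^{-cx}\tilde\pi_{s-1}(t)D+\int_0^{\min(x,b)}e^{-c(x-y)}\tilde g(y)\tilde f(y,t)D\,dy.$$
Under $G$, let $u(x,t)$ be the probability of passage within time $t$ from level $x$. Let $\bar u(x,t)$ be the same probability given that a successful call arrives at time $0$ and finds level $x$. Put $w=\bar u-u$. In both passage problems, the Kolmogorov equations read
$$\begin{aligned}\tilde f_x&=\tilde f_t+\tilde g\tilde fD-\tilde fQ-c\tilde q,&\qquad \tilde q_x&=\tilde g\tilde fD\,1_{\{x<b\}}-c\tilde q,\\ u_x&=-u_t+Qu+gDw,&\bar u_x&=cw\,1_{\{x<b\}}.\end{aligned}\tag{7}$$
They hold in the sense of distributions off $x=b$, and $\tilde f(\cdot,0)=0$ and $u(\cdot,0)=0$.

We first bound the time derivatives. Let $S_t$ be the semigroup of the motion in which $V$ decreases at unit speed and stops at zero. The killed semigroup $P_t$ is its perturbation by a bounded operator $\mathcal J$ containing all jumps and killing:
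$$P_t=S_t+\int_0^tS_{t-r}\,\mathcal J\,P_r\,dr.\tag{8}$$
Equip functions with the norm $\|\cdot\|_0$, and signed measures with the norm $\|\cdot\|_\gamma$ of their density. In both cases add the absolute values of the finitely many components at $V=0$.

The operators $S_t$ and $\mathcal J$ are composed of shifts, constant matrices, multiplication by $g$, truncation at $b$ and integration against an exponential kernel of rate $c>\gamma$. They are therefore bounded in both norms, uniformly in $G$ and $t\le\tau$. Iterating (8) gives $\|P_t\|\le\Gamma e^{\Gamma t}$ in both norms, and likewise for $\tilde P_t$.

Let $\zeta$ be the killing rate. For $x>0$ it equals $g(x)e^{-c(b-x)}D\mathbf 1$ in the virtual case and $g(x)1_{\{x\ge b\}}D\mathbf 1$ in the actual case. Since $\alpha_0S_t=\alpha_0$,
$$\alpha_0\tilde P_t=\alpha_0+\int_0^t(\alpha_0\tilde{\mathcal J})\tilde P_r\,dr,\qquad u(\cdot,t)=\int_0^tP_r\zeta\,dr.$$
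Both $\alpha_0\tilde{\mathcal J}$ and $\zeta$ have norm at most $\Gamma$. Hence $\|\tilde f_t\|_\gamma+\|u_t\|_0\le\Gamma$.

By (7), $\tilde f$ and $\tilde q$ are now $\gamma$-regular in $x$, while $u$, $\bar u$, $\bar u_x$ and $\bar u_t$ are $0$-regular. These bounds hold uniformly for almost all $t\le\tau$. For $\tilde f$ they extend to $t=\tau$ by continuity in $t$ and lower semicontinuity of total variation.

Write $(X*Y)(x)=\int_0^\tau X(x,t)Y(x,\tau-t)\,dt$. By Duhamel's formula, the error in either passage probability is $\int\delta\psi\,dx$, where $\psi=\tilde f*Dw$. Integration by parts in time and the zero initial values give
$$\tilde f_t*Dw+\tilde f*Du_t=\tilde f_t*D\bar u=\tilde f(\cdot,\tau)D\bar u(\cdot,0)+\tilde f*D\bar u_t.$$
Thus (7) yields $\psi'=\psi_1+\delta\psi_2$, with
$$\begin{aligned}\psi_1&=\tilde f(\cdot,\tau)D\bar u(\cdot,0)+\tilde f*D(\bar u_t+\bar u_x-Qu)-(\tilde fQ+c\tilde q)*Dw,\\ \psi_2&=\tilde f*D^2w.\end{aligned}$$
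Both functions are $\gamma$-regular, and Lemma 1 completes the proof. ∎

## 5. Limits of Discrete Patience Models

From now on $\tilde G$ is arbitrary.

### 5.1 Order four is optimal

For Poisson arrivals, arriving calls see time averages and (3) gives the classical formulas of [2]. Put
$$\mathcal E=\sum_{i=0}^{s-1}\frac{(s-1)!}{i!}\Big(\frac\mu\lambda\Big)^{s-1-i},\qquad J(\lambda,c)=\int_0^\infty e^{\lambda H(x)-cx}\,dx.$$
With $p=\Pr\{V=0\}$,
$$f(x)=\frac{\lambda p}{\mathcal E}e^{\lambda H(x)-cx},\qquad p=\frac{\mathcal E}{\mathcal E+\lambda J},\qquad \Pr\{\mathcal A\}=\frac{1+(\lambda-c)J}{\mathcal E+\lambda J}.\tag{9}$$

Let $G'$ be the almost everywhere derivative of $G$, and define
$$\varphi_G(x)=\lambda\int_0^\infty e^{-cy}H(x+y)\,dy.$$

**Theorem 3.** *For every M/M/s+G queue there is an admissible metric $\Theta^*$, a fixed linear combination of*
$$\Pr\{V=0\},\qquad \mathbb EW,\qquad \mathbb E[\varphi_G(W);\,\mathcal S,\,V>0],$$
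*such that every sequence of $K$-point distributions $\tilde G_K$ satisfies*
$$\liminf_{K\to\infty}K^4\big(\Theta^*(\tilde G_K)-\Theta^*(G)\big)\ge\frac{\lambda^2}{1440}\left(\int_0^\infty\big(f\,G'^2\big)^{1/5}dx\right)^5.$$
*The right side is positive whenever $G$ has a nonzero absolutely continuous part.*

For such $G$, Theorems 1 and 3 show that the least possible error in $\Theta^*$ is of exact order $K^{-4}$. For exponential patience of rate $\theta$, the metric involves only $\Pr\{V=0\}$, $\Pr\{\mathcal S\}$, $\mathbb EW$ and $\mathbb E[e^{-\theta W};\mathcal S]$.

We need an estimate for piecewise linear approximation with free knots. For smooth functions it is classical; see Burchard and Hale [15].

**Lemma 3.** *Let $\omega$ be positive and continuous on $[0,L]$. For any $G$ and any sequence of $K$-point distributions,*
$$\liminf_{K\to\infty}K^4\int_0^L\omega\Delta_1^2\,dx\ge\frac1{720}\left(\int_0^L(\omega G'^2)^{1/5}dx\right)^5.$$

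*Proof.* Fix $\eta>0$. Divide $[0,L]$ at the atoms and at $\lceil\eta K\rceil$ equally spaced points. This gives $N\le(1+\eta)K+2$ intervals $I_j$ whose lengths tend uniformly to zero. The function $\tilde H$ is affine on each. Put $e_j=\int_{I_j}\omega\Delta_1^2\,dx$, and let $j(x)$ index the interval containing $x$.

At a point $x$ where $G$ is differentiable, $H(y)$ equals an affine function minus $G'(x)(y-x)^2/2$, up to $o((y-x)^2)$. On an interval of length $h$, the squared $L^2$ distance from $y^2/2$ to the affine functions is $h^5/720$. Hence, for almost every $x$,
$$\liminf_{K\to\infty} e_{j(x)}/|I_{j(x)}|^5\ge\omega(x)G'(x)^2/720.$$
Hölder's inequality gives
$$N^4\sum_je_j\ge\Big(\sum_je_j^{1/5}\Big)^5=\left(\int_0^L\frac{e_{j(x)}^{1/5}}{|I_{j(x)}|}\,dx\right)^5.$$
Apply Fatou's lemma and let $\eta\to0$. ∎

*Proof of Theorem 3.* Keep $p$ and $H$ fixed at their values under $G$, and define
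$$\Theta^*(\tilde G)=\frac{\tilde p}{p}+\lambda\tilde{\mathbb E}W-\lambda\tilde{\mathbb E}H(V).$$
We have $c\varphi_G-\varphi_G'=\lambda H$ and $\lambda\tilde g\tilde f=\tilde f'+c\tilde f$. Integration by parts therefore gives
$$\tilde{\mathbb E}H(V)=\tilde{\mathbb E}[\varphi_G(W);\,\mathcal S,\,V>0]+\varphi_G(0)\,\tilde p/\mathcal E.$$
Thus $\Theta^*$ has the stated form. It is admissible because $\varphi_G$ grows at most linearly and $\varphi_G''=c\varphi_G'-\lambda g$.

Put $Y=\lambda\Delta_1(V)$. By (9), the law of $V$ under $\tilde G$ has density $e^Y/Z$ with respect to its law under $G$, including at $V=0$. Here $Z=\mathbb Ee^Y=p/\tilde p$. Since $\tilde{\mathbb E}W=\tilde{\mathbb E}\tilde H(V)$, we obtain $\Theta^*(G)=1$ and
$$\Theta^*(\tilde G)-\Theta^*(G)=\frac1Z\,\mathbb E\big[Ye^Y-e^Y+1\big].\tag{10}$$
The integrand is positive unless $Y=0$, so errors made at different levels cannot cancel.

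It suffices to consider a subsequence along which (10) tends to zero. By Jensen's inequality, (10) is at least $\log Z-1+1/Z$, so $Z\to1$. The functions $\Delta_1$ are 1-Lipschitz and $f$ is positive, so (10) also forces $\Delta_1\to0$ uniformly on each $[0,L]$. Hence (10) is at least
$$(1-o(1))\,\frac{\lambda^2}2\int_0^Lf\Delta_1^2\,dx.$$
Apply Lemma 3 and let $L\to\infty$. ∎

The barrier can also be seen in abandonment probabilities alone. Take $g(x)=1/(2e^x-1)$, so that $e^{H(x)}=2-e^{-x}$. Consider the three queues with $\mu=1$ and $(\lambda,s)=(2,1),(1,1),(1,2)$. Expanding the square gives
$$\int_0^\infty\big(e^{\tilde H}-e^H\big)^2e^{-x}dx=(\tilde J-J)(2,1)-4(\tilde J-J)(1,1)+2(\tilde J-J)(1,2).$$
In each queue, $\Pr\{\mathcal A\}$ is a nonconstant fractional linear function of $J$. These three abandonment probabilities therefore identify $G$ among all patience distributions. Since $|e^{\tilde H}-e^H|\ge|\Delta_1|$, Lemma 3 shows that $K$-point distributions cannot reproduce all three with error $o(K^{-4})$.

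### 5.2 One distribution for all queues

The constant in Theorem 1 depends on the queue. To see what remains without this dependence, define
$$\varepsilon(G,\tilde G)=\sup\big|\Pr\{\mathcal A\}-\widetilde{\Pr}\{\mathcal A\}\big|,$$
where the supremum is over all MAPs, all $s\ge1$ and all $\mu>0$. Let $\varepsilon_K(G)$ be its infimum over $K$-point distributions $\tilde G$.

**Theorem 4.** *The following hold for exponential service.*

*(a) For all patience distributions, $\varepsilon(G,\tilde G)\le\sup_x|G(x)-\tilde G(x)|$.*

*(b) For every $K\ge1$, $\ \sup_G\varepsilon_K(G)=1/(2K)$.*

*(c) If $G$ is exponential, then $\varepsilon_K(G)\ge1/(650(K+1))$.*

*Proof of (a).* Generate service completions from a Poisson process of rate $c$ with uniform marks in $\{1,\dots,s\}$. An event with mark $j$ causes a completion when at least $j$ servers are busy. Compare two initially empty systems that differ only in that one call is more patient in the second.

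The systems agree unless that call abandons the first system. From then until they merge, the second system contains one extra call, as the following two cases show.

* Suppose the extra call is waiting. If it abandons, the systems merge. If it enters service, the first system starts serving its next waiting call, which becomes the extra call. If there is no such call, the second system has one extra busy server.
* Suppose the second system has one extra busy server. This persists until a completion merges the systems, or until an arrival takes the last free server of the first system and becomes the extra waiting call in the second.

Increasing one patience time thus reduces the number of abandonments up to any time by either zero or one.

Put $\eta=\sup|G-\tilde G|$. With independent uniform variables $U_i$, assign the patience times $G^{-1}(U_i)$ and $\tilde G^{-1}((U_i+\eta)\bmod1)$. The second is at least the first unless $U_i\ge1-\eta$. Changing the patience times one at a time and taking long-run fractions gives $\widetilde{\Pr}\{\mathcal A\}\le\Pr\{\mathcal A\}+\eta$. Symmetry proves (a).

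*Proof of (b).* Placing mass $1/K$ at each quantile $G^{-1}((2k-1)/(2K))$ gives the upper bound by (a).

For the lower bound, fix a small $\eta>0$ and take $s=\mu=1$. Let the interarrival times $X$ be independent and hyperexponential, with mean $4/\eta$ with probability $\eta/2$ and mean $\eta/2$ otherwise. Then $\mathbb EX\ge2$ and $\mathbb E\min(X,1)\le\eta$. Three bounds hold for every patience distribution.

* A call finds $V=0$ only if a service has ended since the previous arrival. Hence $\Pr\{V=0\}\le\mathbb E(1-e^{-X})\le\eta$.
* Since $f\mathbf 1=q\mathbf 1\le\lambda$, we have $\Pr\{0<V\le a\}\le da=\eta$ for $a=\eta/d$.
* The wait $V$ is dominated by the wait in the stable queue without abandonment. Hence $\Pr\{V\ge La\}\le\eta$ for some $L>1$ independent of the patience distribution.

If the patience cdf has the constant value $y$ on $(a,La)$, it follows that $|\Pr\{\mathcal A\}-y|\le3\eta$. Rescaling time gives a queue with this property for each interval $(L^i,L^{i+1})$.

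Take $N>K$ and let $G$ be uniform on $\{L,L^2,\dots,L^N\}$. Then $G=i/N$ on $(L^i,L^{i+1})$ for $0\le i\le N$. Any $K$-point cdf $\tilde G$ has a jump of size at least $1/K$. All its values are at distance at least $1/(2K)$ from the midpoint $y^*$ of that jump.

Among the $K+1$ indices $i\in\{0,\dots,N\}$ nearest to $Ny^*$, one has no atom of $\tilde G$ in $(L^i,L^{i+1})$. The corresponding queue shows that
$$\varepsilon(G,\tilde G)\ge\frac1{2K}-\frac{K+1}N-6\eta.$$
Let $N\to\infty$ and $\eta\to0$.

*Proof of (c).* By scaling, take $g(x)=e^{-x}$. Put $h=1/(K+1)$ and suppose that a $K$-point distribution has $\varepsilon=\varepsilon(G,\tilde G)<h/650$.

Consider an initially empty single server of rate $c$. It receives a batch of $\lfloor\beta c\rfloor$ calls, followed by $\lfloor rc\rfloor$ calls at the epochs of a Poisson process of rate $rc$. We allow $r=0$.

Repeating this experiment after exponential pauses, with exponential gaps inside the batch, defines a MAP. Let the mean pause tend to infinity and the mean gap to zero. The probability of starting an experiment with an empty system tends to one, by comparison with the queue without abandonment. The expected numbers served in one experiment under $G$ and $\tilde G$ therefore differ by at most $\varepsilon(\beta+r)c$. By Wald's identity, the expected amounts of admitted work differ by at most $\varepsilon(\beta+r)$. We apply this as $c\to\infty$, using the law of large numbers.

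Choose an open interval $I\subset(1,2)$ of length $h$ containing no atom of $\tilde G$. Let $x_1,x_2$ be its one-quarter and three-quarter points, and put $\beta_i=e^{x_i}-1<7$.

First take $r=0$. The limiting workload solves $dv/d\beta=g(v)$ from $v=0$. A batch with parameter $\beta_i$ thus produces workload $x_i$ under $G$. Let $\tilde v_i$ be the corresponding workload under $\tilde G$. Then $|\tilde v_i-x_i|\le7\varepsilon<h/8$, so both $\tilde v_i$ lie in $I$ and
$$\tilde v_2-\tilde v_1\ge h/2-14\varepsilon\ge h/4.\tag{11}$$

Now choose $r$ so that $1/r$ is the constant, necessarily positive, value of $\tilde g$ on $I$. Since $r(\tilde v_2-\tilde v_1)=\beta_2-\beta_1\le e^2h/2$, we have $1\le r<15$. Follow each batch by the Poisson stream with this $r$, which lasts one time unit in the limit.

Under $\tilde G$ the workload has zero drift in $I$ and stays at $\tilde v_i$. Under $G$ it solves $v'=re^{-v}-1$, stays positive, and ends at $\Phi(x_i)$, where
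$$\Phi(x)=\log\big(e^{x-1}+r(1-e^{-1})\big).$$
The admitted amounts of work are $1+\tilde v_i$ and $1+\Phi(x_i)$, so $|\tilde v_i-\Phi(x_i)|\le22\varepsilon$. Since $0<\Phi'<0.82$ on $(1,2)$,
$$\tilde v_2-\tilde v_1\le0.41h+44\varepsilon.$$
Together with (11), this gives $\varepsilon\ge0.09h/58>h/650$, a contradiction. ∎

## 6. Numerical Examples

### 6.1 Exponential patience

We take the first example of [5], with Poisson arrivals, $\lambda=s=10$, $\mu=1$ and exponential patience of mean one. In place of the general-purpose cuts of Section 2, we slice at $1/3$, $2/3$, $1$ and $4/3$, and apply the two-point Gauss rule to all five slices.

For $j=0,\dots,3$, the atoms are $0.06684+j/3$ and $0.25908+j/3$, with masses $0.14990e^{-j/3}$ and $0.13357e^{-j/3}$. The last two atoms are $10/3\mp\sqrt2$, with masses $e^{-4/3}(2\pm\sqrt2)/4$. The Gauss row below is evaluated from (9), and the other rows are quoted from Table 1 of [5].

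| Rule | $K$ | $\Pr\{V=0\}$ | $\Pr\{\mathcal A\}$ |
|---|---|---|---|
| Rule of [5] | 10 | 0.46000 | 0.12567 |
| Rule of [5] | 50 | 0.45802 | 0.12513 |
| Rule of [5] | 250 | 0.45794 | 0.12511 |
| Gauss | 10 | 0.45792 | 0.12511 |
| Exact | | 0.45793 | 0.12511 |

For these two metrics, ten Gauss atoms are more accurate than fifty quantile levels.

### 6.2 Patience with a vanishing density at zero

Tables 6 and 7 of [5] report the zero wait probability for Weibull patience of shape 3 and for Erlang-2 patience, with $K=10,50,250$. The successive differences have ratios $7.8\approx5^{1.28}$ and $10.7\approx5^{1.47}$. The following calculation shows that such a loss of order can be inherent in the rule of [5].

Take Poisson arrivals and $G(x)=x^\nu$ on $[0,1]$, with $\nu>1$. The $k$th quantile interval has width $h_k\le K^{-1/\nu}k^{1/\nu-1}$. The first interval adds the positive amount
$$\big((\nu+1)^{-1}-2^{-\nu}\big)K^{-1-1/\nu}$$
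to $\Delta_1$. By convexity, each later complete interval other than the last adds a nonnegative amount. An incomplete interval subtracts at most $h_k/K$, and the last interval at most $K^{-2}$.

Since $\sum_kh_k^2=o(K^{-1/\nu})$, for large $K$ we have
$$\tilde J-J\ge\lambda\int_0^\infty e^{\lambda H-cx}\Delta_1\,dx\ge\text{const}\cdot K^{-1-1/\nu},$$
with a positive constant. By (9), the rule has order at most $1+1/\nu$ for $\Pr\{V=0\}$. For $\nu=3$ and $\nu=2$ this gives $4/3$ and $3/2$, close to the observed exponents. Theorem 1 gives order four for all these distributions.

## 7. Conclusions

For a fixed MAP/M/s+G queue, $O(\epsilon^{-1/4})$ regimes give accuracy $\epsilon$ in admissible stationary metrics and in first passage probabilities from zero virtual waiting time, however irregular the patience distribution is. For Poisson arrivals and patience with a nonzero absolutely continuous part, some admissible metric requires this many. If the abandonment probability must be accurate for all queues at once, the worst-case error with $K$ atoms is exactly $1/(2K)$.

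We have not computed the constants in Theorems 1 and 2. Other questions left open are the optimal order for an individual non-Poisson MAP, first passage from a positive initial level, and several classes of callers with different patience distributions.
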